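\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\sgn{\mathrm{sgn}}

\title{Error Thresholds for Chat-Driven Personalization of Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential convergence theorem for ChatMPC assumes that every prompt gives the correct direction for all $q$ controller parameters, and its proof treats these parameters as decoupled. We study a user who chooses which parameters to mention, whose useful prompts achieve only a fraction $\rho$ of the best available slope, and whose prompts are arbitrary with probability up to $p$. For smooth convex objectives with quadratic growth, coupled or not, we construct a new parameter updater that converges exponentially with probability one for every $\rho>0$ and $p<1/2$, without knowing these constants. The limit $1/2$ is optimal. When each prompt mentions at most one parameter, there is a second sharp threshold. For fixed $\rho$, $p$ and condition number, $O(q)$ prompts per digit of accuracy suffice if $p<\rho/(1+\rho)$. If $\rho/(1+\rho)<p<1/2$ and the condition number exceeds a constant depending only on $\rho$ and $p$, the first digit costs $e^{\Theta(q)}$ prompts in the worst case. We also show that under convexity alone no deterministic updater guarantees exponential convergence, even for two parameters and exact feedback.
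\end{abstract}

\section{Introduction}

Natural language lets a person retune a controller without knowing how it is parameterized. In the ChatMPC framework of Miyaoka, Inoue, and Maestre~\cite{ChatMPC}, an interpreter turns each prompt into a vector of signs, and these signs update the parameter $\theta\in\RR^q$ of a model predictive controller (MPC). The main theorem of~\cite{ChatMPC} asserts exponential convergence to the minimizer of the user's implicit convex objective when every prompt yields the exact sign of every partial derivative. Actual prompts carry less information. In the experiments of~\cite{ChatMPC}, each prompt concerns one parameter, which the user selects. Prompts can also be mistaken or misclassified, and contradictory or ambiguous feedback is left there as an open problem.

Several lines of work study optimization from qualitative feedback. The update rule of~\cite{ChatMPC} shrinks its step after a sign change, as do Kesten's rule~\cite{Kesten} and Rprop~\cite{Rprop}. Anikin et al.~\cite{Anikin} show that greedy box splitting from full sign vectors can be made to converge on a quadratic exactly under generalized diagonal dominance. Ramdas and Singh~\cite{Ramdas} use noisy signs of partial derivatives selected by the algorithm, and obtain exponential rates when the signs are exact. Safaryan and Richt\'arik~\cite{Safaryan} analyze sign descent when every coordinate sign is more likely right than wrong. Pairwise comparisons are studied in~\cite{Jamieson,Saha,Richtarik,Chen}, and directional corrections of MPC in~\cite{Xie}.

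In the sign and comparison models, the algorithm asks a question with one correct answer, up to ties. Any error rate below $1/2$ can then be removed by repetition and majority vote~\cite{Saha,Chen}. This reduction fails in a conversation, because many different prompts are correct and none of them need be frequent. User-selected corrections with errors are treated by Emamjomeh-Zadeh and Kempe~\cite{EZK} for finite model spaces in which a correction lies on a shortest path to the target in a known graph. With an unknown coupled objective, a correct prompt can even point away from the target.

In this article, we prove exponential convergence for such a selective and unreliable user, assuming a smooth convex objective with quadratic growth. A prompt is called faithful if it achieves a fraction $\rho$ of the best slope that a prompt can express. Each prompt may be unfaithful with probability up to $p$, in a way that can depend on the whole conversation. We obtain three results.
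\begin{enumerate}
\item A new updater converges exponentially for every $p<1/2$, and a variant does so without knowing any constant of the user. No updater can do this for $p\ge1/2$.
\item For $p<\rho/(1+\rho)$, the number of prompts per digit is at most linear in $q$ and nearly linear in the condition number.
\item For single-parameter prompts, the threshold $\rho/(1+\rho)$ is sharp. Between it and $1/2$, the worst-case cost of the first digit is $e^{\Theta(q)}$ for every sufficiently large fixed condition number.
\end{enumerate}
The feedback model of~\cite{ChatMPC} is the special case with $\rho=1$, $p=0$, and all parameters mentioned. Our regularity assumption cannot simply be dropped: we show that the theorem of~\cite{ChatMPC} fails for coupled objectives as stated, and that no deterministic updater repairs it. The decoupled case, to which its argument applies, is covered by our theorems without extra regularity.

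Section~\ref{S:frame} describes the user and the updater. Section~\ref{S:conv} contains the convergence theorems and the lower bounds, and Section~\ref{S:concl} lists what remains open.

\section{ChatMPC With Selective Feedback}\label{S:frame}

We keep the architecture of~\cite{ChatMPC} and change the user model and the parameter updater. Throughout, $\|\cdot\|$ is the Euclidean norm, $B(c,R)$ is the closed ball with center $c$ and radius $R$, and $e_i$ is the $i$-th coordinate vector.

\subsection{Plant and MPC Controller}

The plant is driven by an MPC controller whose cost and constraints depend on $\theta\in\RR^q$. The closed loop enters the analysis only through the user's implicit objective $J(\theta)$, whose values are never observed. As in~\cite{ChatMPC}, $\theta$ is unconstrained.

\subsection{User}

At iteration $\tau=0,1,\ldots$, the user observes the closed loop under $\theta(\tau)$ and gives a prompt. The intent extractor converts it into an update marker $s(\tau)$ in
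\[
\mathcal S_K=\{s\in\{-1,0,1\}^q:\ \|s\|_1\le K\},
\]
where $K\in\{1,\ldots,q\}$ is the number of parameters that one prompt can mention. Let $|g|_K=\max_{s\in\mathcal S_K}s^\top g$, the sum of the $K$ largest values $|g_i|$. For $\rho\in(0,1]$, a marker $s$ is \emph{faithful} at $\theta$ if
\begin{equation}\label{E:faithful}
-s^\top\nabla J(\theta)\ge\rho\,|\nabla J(\theta)|_K .
\end{equation}
For $K=q$, the marker $-\sgn\nabla J(\theta)$ of~\cite{ChatMPC} is faithful with $\rho=1$. For $K=1$, a faithful user gives the right direction for any one parameter whose partial derivative is, in magnitude, at least $\rho$ times the largest. Conditions of this kind appear in approximate Gauss--Southwell rules~\cite{Nutini} and in coactive learning~\cite{Coactive}.

\subsection{Interpreter}

An \emph{updater} is any rule, possibly randomized, that selects $\theta(\tau)$ from the earlier markers. Our updaters are deterministic and work in \emph{rounds} of $n$ prompts. The state is a center and a scale $(c,R)$, initially $(\theta_0,R_0)$ with $R_0>0$. A round applies only parameters in $B(c,10R)$ and ends in one of two ways:
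\begin{itemize}
\item it \emph{returns} a point $y\in B(c,10R)$, and the state becomes $(y,R/2)$;
\item it \emph{expands}, and the state becomes $(c,2R)$.
\end{itemize}
This recovery mechanism follows zooming in quantized control~\cite{Brockett} and backtracking in noisy search~\cite{Feige}.

Rounds are built from \emph{paths} with a relative step $\zeta\in(0,1]$. A path starts at $\xi_0=c$. If $\xi_t\in B(c,10R)$, we apply $\xi_t$, receive a marker $s$, and set
\begin{equation}\label{E:step}
\xi_{t+1}=\xi_t+\zeta R\,s/\sqrt K .
\end{equation}
Otherwise $\xi_{t+1}=\xi_t$, and a prompt is collected at $c$ and discarded so that the round has a fixed length. We use two kinds of round.

\begin{enumerate}
\item A \emph{walk round} generates one path with $n$ steps. It returns $\xi_n$ if $\xi_n\in B(c,10R)$, and expands otherwise.

\item A \emph{voting round} grows a complete $m$-ary tree of depth $N$ with root $c$. Each edge is one path step with its own prompt, so $n=m+\cdots+m^N$. Given a set of leaves, mark them, and then mark every node with more than $m/2$ marked children. The set \emph{wins} if the root is marked. Call a leaf \emph{inner} if its point lies in $B(c,10R)$. For a given $r>0$, the round returns the first inner leaf $y$ such that the inner leaves within distance $4rR$ of $y$ win. If there is none, it expands.
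\end{enumerate}

\begin{remark}\label{R:win}
Any two winning sets share a leaf, since a node marked for both has a child marked for both. The voting round therefore needs no agreement between individual prompts. It combines recursive majority~\cite{vonNeumann} with the selection of a ball that contains a majority of estimates~\cite{NY}.
\end{remark}

\section{Convergence of the Personalization Loop}\label{S:conv}

This section first proves exponential convergence, with and without knowledge of the user's constants. It then gives lower bounds that hold for all updaters.

\subsection{Exponential Convergence Analysis}

\begin{assumption}[Regular Objective]\label{A:obj}
The function $J:\RR^q\to\RR$ is convex, its gradient is $L$-Lipschitz, and $J(\theta)-J(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$ for some $\theta^*$, some $\mu>0$, and all $\theta$. We write $\kappa=L/\mu\ge1$.
\end{assumption}

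\begin{assumption}[Selective and Unreliable User]\label{A:user}
Conditionally on $\theta(\tau)$ and on everything before it, $s(\tau)\in\mathcal S_K$ satisfies \eqref{E:faithful} at $\theta(\tau)$ with probability at least $1-p$.
\end{assumption}

Both the choice among faithful markers and the content of unfaithful ones may be adversarial. Define
\[
\beta=(1-p)\rho-p,
\]
which is positive exactly when $p<\rho/(1+\rho)$.

\begin{theorem}[Exponential Convergence]\label{T:main}
Let Assumptions~\ref{A:obj} and~\ref{A:user} hold with $p<1/2$. There is a round, depending only on $q,K,\kappa,\rho,p$, whose repetition has the following property. For all $\theta_0$, $R_0>0$ and $\delta_0\in(0,1)$, with probability at least $1-\delta_0$,
\begin{equation}\label{E:rate}
\|\theta(\tau)-\theta^*\|\le\alpha\,(3/4)^{\tau/C}\qquad\text{for all }\tau\ge0,
\end{equation}
where $\alpha=15(R_0+\kappa\|\theta_0-\theta^*\|^2/R_0)/\delta_0$ and $C$ is as follows.
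\begin{enumerate}
\item[(a)] If $p<\rho/(1+\rho)$, a walk round gives
\[
C=n_0(\kappa):=\big\lceil 630^2\,q\kappa\beta^{-2}\ln^2(500\kappa)\big\rceil .
\]
\item[(b)] For every $p<1/2$, a voting round gives $C\le e^{\omega_1q}$, where $\omega_1$ depends only on $\kappa,\rho,p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d(\theta)=\sqrt{2(J(\theta)-J(\theta^*))/\mu}$. Quadratic growth and convexity give
\begin{equation}\label{E:d}
\|\theta-\theta^*\|\le d(\theta),\qquad \|\nabla J(\theta)\|\ge\mu d(\theta)/2 .
\end{equation}
Smoothness gives $\|\nabla J\|^2\le2L(J-J(\theta^*))$, so $d$ is $\sqrt\kappa$-Lipschitz. We use the potential
\[
V=R+d(c)^2/R\ \ge\ \max\{R,d(c)\},
\]
and write $V^+$ for its value after a round. A round is \emph{contracting} if, for every state and every history,
\begin{equation}\label{E:contract}
\EE V^+\le\tfrac34V .
\end{equation}
In Steps 1--3, probabilities are conditional on the history before the round, and $d_0=d(c)$.

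\emph{Step 1: a path approaches $\theta^*$ or leaves the ball.}
Let $b\in(0,1]$. Consider a path on which each marker used in \eqref{E:step} satisfies $\EE[-s^\top\nabla J(\xi_t)\mid\text{past}]\ge b|\nabla J(\xi_t)|_K$. Since $\|s\|^2\le K$ and $|g|_K^2\ge(K/q)\|g\|^2$, each step \eqref{E:step} obeys
\begin{multline}\label{E:descent}
\EE[J(\xi_{t+1})\mid\text{past}]\\
\le J(\xi_t)-\frac{b\zeta R}{\sqrt q}\|\nabla J(\xi_t)\|+\frac L2\zeta^2R^2 .
\end{multline}
Let $r\in(0,1]$, $\zeta\le br/(2\kappa\sqrt q)$, and
\[
U=\{\theta\in B(c,10R):d(\theta)>rR\}.
\]
We claim that
\begin{equation}\label{E:escape}
\PP(\xi_0,\ldots,\xi_N\in U)\le\frac{10^3\kappa^2}{r^2}\exp\Big(-\frac{Nb\zeta}{42\sqrt q}\Big).
\end{equation}

We may assume $c\in U$. On $U$ we have $\|\nabla J\|\ge\mu rR/2$, so the last term of \eqref{E:descent} is at most half the magnitude of the preceding one. Put $h=J-\min_{B(c,11R)}J$. A step from $U$ stays in $B(c,11R)$, where $h\ge0$. Convexity gives $h\le21R\|\nabla J\|$ on $U$. Hence, whenever $\xi_t\in U$,
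\begin{equation}\label{E:h}
\EE[h(\xi_{t+1})\mid\text{past}]\le\Big(1-\frac{b\zeta}{42\sqrt q}\Big)h(\xi_t).
\end{equation}

Next, fix $\theta\in U$ and let $G=\|\nabla J(\theta)\|$. A steepest descent step of length $rR/(2\kappa)\le\min\{R,G/L\}$ shows that $h(\theta)\ge rRG/(4\kappa)>0$. Also $\|\nabla J(c)\|\le G+10LR\le21\kappa G/r$. Therefore
\[
h(c)\le11R\|\nabla J(c)\|\le924(\kappa/r)^2h(\theta).
\]
Iterating \eqref{E:h} bounds $\EE[h(\xi_N);\,\xi_0,\ldots,\xi_N\in U]$ by $h(c)e^{-Nb\zeta/(42\sqrt q)}$. The lower bound on $h$ over $U$ then gives \eqref{E:escape}.

\emph{Step 2: the walk round is contracting if $\beta>0$.}
Take any $n\ge n_0(\kappa)$ and $\zeta=1/(5\sqrt{n\kappa})$. Every marker satisfies $-s^\top g\ge-|g|_K$, so Assumption~\ref{A:user} allows $b=\beta$ in Step 1. With $r=1/5$, the condition on $\zeta$ holds because $n\ge4q\kappa/\beta^2$. By \eqref{E:escape}, the path stays in $U$ with probability at most
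\[
25000\kappa^2(500\kappa)^{-3}=1/(5000\kappa).
\]

By \eqref{E:descent}, $d(\xi_t)^2-t\kappa\zeta^2R^2$ is a supermartingale, and $n\kappa\zeta^2=1/25$. Expansion implies $10R<d(\xi_n)+d_0$, and hence $50R^2<d(\xi_n)^2+d_0^2$. Thus
\[
\PP(\text{expand})\le\frac{2d_0^2+R^2/25}{50R^2}.
\]

Any returned point satisfies
\begin{equation}\label{E:crude}
d(y)^2\le(d_0+10\sqrt\kappa R)^2\le2d_0^2+200\kappa R^2 .
\end{equation}
If the round returns, then the path either stayed in $U$ or visited $\{d\le R/5\}$. We use \eqref{E:crude} in the first case, and the supermartingale from the first such visit in the second. This gives
\[
\EE[d(y)^2;\text{return}]\le\frac{2d_0^2+200\kappa R^2}{5000\kappa}+\frac{2R^2}{25}.
\]
Consequently,
\begin{align*}
\EE V^+&\le\frac R2+\frac{d_0^2}{2R}+\frac{3R}2\PP(\text{expand})+\frac2R\EE[d(y)^2;\text{return}]\\
&\le0.7412\,R+0.5608\,d_0^2/R\le\tfrac34V .
\end{align*}

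\emph{Step 3: the voting round is contracting if $p<1/2$.}
Fix $0<\delta\le\min\{(1-2p)/4,\,1/(5000\kappa)\}$ and set
\[
m=\Big\lceil\frac{8\ln(1/\delta)}{(1-2p)^2}\Big\rceil,\quad r=\frac1{30\sqrt\kappa},\quad\zeta=\frac{\rho r}{2\kappa\sqrt q}.
\]
Let $N$ be the least integer for which the right side of \eqref{E:escape}, with $b=\rho$, is below one. Then $N=O(q\kappa^{3/2}\rho^{-2}\ln(2\kappa))$. For the largest allowed $\delta$, the length is $n\le2m^N\le e^{\omega_1q}$.

Call an edge faithful if its marker is faithful or discarded. Let $F$ be the set of leaves whose paths contain only faithful edges. We first show that $F$ wins with probability at least $1-\delta$. This event is increasing in the set of faithful edges. Revealed in time order, the indicators of faithful edges can be coupled to dominate independent Bernoulli$(1-p)$ variables, so it suffices to treat the independent case.

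Call every leaf good, and call an internal node good if more than $m/2$ of its children are good and joined to it by faithful edges. If the root is good, $F$ wins. Suppose each child of a node is good with probability at least $1-\delta$. Then the children count independently, each with probability at least $1-p-\delta\ge\frac12+\frac{1-2p}4$. By Hoeffding's inequality, the node fails to be good with probability at most $e^{-m(1-2p)^2/8}\le\delta$. Induction on the height proves the claim.

Now consider the path to a leaf of $F$. As a deterministic path, it satisfies Step 1 with $b=\rho$, so it does not stay in $U$. A step from $U$ decreases $J$, and a step from $\{d\le rR\}$ ends in $\{d\le2rR\}$. Hence $\max\{d(\xi_t),2rR\}$ is nonincreasing. If the leaf is inner, it follows that $d(\xi_N)\le2rR$. If it is not inner, then $10R<\max\{d_0,2rR\}+d_0$, so $d_0>5R$.

Suppose that $F$ wins. If the round returns $y$, then by Remark~\ref{R:win} some inner leaf of $F$ is within $4rR$ of $y$. Thus $\|y-\theta^*\|\le6rR$ and $d(y)\le R/5$. If $d_0\le5R$, all leaves of $F$ are inner and within $4rR$ of each other, so the round does return. We have shown that, with probability at least $1-\delta$, the round is \emph{correct}:
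\begin{equation}\label{E:correct}
\begin{gathered}
\text{it returns $y$ with $d(y)\le R/5$, or}\\
\text{it expands and $d(c)>5R$.}
\end{gathered}
\end{equation}
Both alternatives give $V^+\le0.58V$. By \eqref{E:crude}, $V^+\le401\kappa V$ always holds. Since $401\kappa\delta<0.09$, we obtain \eqref{E:contract}.

\emph{Step 4: repetition.}
Let $(c_j,R_j)$ be the state after $j$ rounds, with potential $V_j$. By \eqref{E:contract}, $(4/3)^jV_j$ is a nonnegative supermartingale. Its maximal inequality gives
\begin{equation}\label{E:ville}
\PP\big(V_j>A(3/4)^j\text{ for some }j\big)\le V_0/A,\qquad A>0 .
\end{equation}
For $j=\lfloor\tau/n\rfloor$ we have $\|\theta(\tau)-\theta^*\|\le10R_j+d(c_j)\le11V_j$. Take $A=V_0/\delta_0$ and use $d(\theta_0)^2\le\kappa\|\theta_0-\theta^*\|^2$. This yields \eqref{E:rate} with $C=n$.
\end{proof}

\subsection{Convergence Without Prior Knowledge}

A designer rarely knows $\kappa$, $\rho$ or $p$. The next updater tries successively longer rounds and occasionally checks that it is not converging to a wrong point.

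\begin{theorem}[Universal Exponential Convergence]\label{T:univ}
There is an updater, depending only on $q,K,\theta_0,R_0$, with the following property. Whenever Assumptions~\ref{A:obj} and~\ref{A:user} hold with $p<1/2$, almost surely \eqref{E:rate} holds for some finite random $\alpha$ and $C$. If moreover $p<\rho/(1+\rho)$ and $\|\theta_0-\theta^*\|\le R_0$, then $C=O(q\kappa\beta^{-2}\ln^2(2\kappa))$ with probability at least $0.99$.
\end{theorem}

\begin{proof}
For $i\ge3$, let $\mathcal T_i$ be the voting round of Step 3 designed for $(\kappa,\rho,p)=(i,1/i,1/2-1/i)$ and $\delta=2^{-i}/(5000i)$. Put $i_0=\max\{3,\kappa,1/\rho,2/(1-2p)\}$. For $i\ge i_0$, both assumptions hold with these design values after $L$ is increased to $i\mu$, which leaves $d$ unchanged. So $\mathcal T_i$ is then contracting, and it is correct with probability at least $1-2^{-i}$.

We form a list of rounds. For $n=4,8,16,\ldots$ in turn, append the walk rounds of length $n$ with $\zeta=1/(5\sqrt{n\hat\kappa})$ for $\hat\kappa=1,2,4,\ldots,n$. Then append the $\mathcal T_i$ of largest index whose length is at most $n$, if there is one, padded to length $n$ with discarded prompts. For every large $n$, the list contains a contracting round of length $n$.

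The updater runs one \emph{phase} for each entry, moving to the next entry when the phase is abandoned. A phase repeats its round, of length $n$, starting from $(\theta_0,R_0)$. Let $A_j=nR_0(3/4)^j$. The phase is abandoned as soon as $R_j>A_j$. It is also audited once for each $i\ge n$: when $j$ equals the total length of $\mathcal T_3,\ldots,\mathcal T_i$, we run $\mathcal T_i$ from $(c_j,A_j)$ without changing the state. If the audit expands, the phase is abandoned.

Suppose a phase is never abandoned. Then $\|c_{j+1}-c_j\|\le10A_j$, so $c_j$ has a limit $c_\infty$ with $\|c_j-c_\infty\|\le40A_j$. Every parameter applied from the $j$-th state, in a round or an audit, is within $50A_j$ of $c_\infty$. It is applied within the first $(j+1)(n+1)$ prompts of the phase, because the audits so far use at most $j$ prompts. Thus $\theta(\tau)$ converges to $c_\infty$ at the rate \eqref{E:rate} with $C=n+1$.

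By the Borel--Cantelli lemma, almost surely only finitely many audits of a phase are incorrect. A correct audit that does not expand returns a point within $10A_j$ of $c_j$ and within $A_j/5$ of $\theta^*$. Hence $c_\infty=\theta^*$ almost surely on the event that the phase is never abandoned.

Finally, consider a phase with a contracting round and $n\ge i_0$. While $V_j\le A_j$, we have $R_j\le A_j$ and $d(c_j)\le A_j$, so by \eqref{E:correct} a correct audit cannot expand. By \eqref{E:ville}, once this phase is reached, it is abandoned with probability at most
\[
V_0/(nR_0)+2^{1-n}.
\]
This tends to zero with $n$, so almost surely some phase is never abandoned.

If $\beta>0$, take the power of two $\hat\kappa\in[\kappa,2\kappa)$ and the least power of two $n\ge n_0(\hat\kappa)$. The corresponding walk round is in the list and is contracting. Also $n\ge i_0$, since $\beta\le\min\{\rho,1-2p\}$. If $\|\theta_0-\theta^*\|\le R_0$, then $V_0\le2\kappa R_0$, and the displayed probability is below $0.01$.
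\end{proof}

\subsection{Interaction Complexity Analysis}

The jump from (a) to (b) in Theorem~\ref{T:main} cannot be avoided. Above the threshold, a user can satisfy Assumption~\ref{A:user} for exponentially many iterations while giving prompts that do not depend on the objective at all.

\begin{theorem}[Exponential Lower Bound]\label{T:lower}
Let $K=1$, $\rho\in(0,1)$ and $\rho/(1+\rho)<p<1/2$. There are $\kappa_0,q_0,\omega_0>0$, depending only on $\rho$ and $p$, such that the following holds for $q\ge q_0$. For every updater and all $\theta_0,R_0$, there are a strongly convex $J$ satisfying Assumption~\ref{A:obj} with $\kappa=\kappa_0$ and $\|\theta_0-\theta^*\|\le R_0$, and a user satisfying Assumption~\ref{A:user}, for which
\[
\PP\Big(\min_{\tau\le e^{\omega_0q}}\|\theta(\tau)-\theta^*\|\le R_0/3\Big)\le e^{-\omega_0q}.
\]
\end{theorem}

\begin{proof}
After a translation and a scaling, $\theta_0=0$ and $R_0=\sqrt q$.

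\emph{Step 1: constants.}
Choose $\rho<a'<a<1$ with $a/(1+a)<p$. Choose $\delta\in(0,1/2)$ so small that, with $f_0=a/(1+a+\delta)$,
\begin{align}
\frac{f_0/(1+\delta)-(1-f_0)a'}{a-a'}&\ge1-p,\label{E:c1}\\
\frac1{1+a(1+\delta)}-\delta&\ge1-p.\label{E:c2}
\end{align}
This is possible because both left sides tend to $1/(1+a)>1-p$ as $\delta\to0$. Choose $D_0\ge32$ with $(D_0-1)/(D_0+1)\ge a$, and put
\[
\nu=\frac{\delta^2}{24(D_0+1)},\quad
\sigma=\min\Big\{\frac{af_0}{32},\frac{a\nu}4\Big\},\quad
\mu=\frac{\sigma(a'-\rho)}2 .
\]

\emph{Step 2: a random objective.}
Draw $\theta^*$ uniformly from $[-1,1]^q$ and, independently, $w$ uniformly from $[1,1+\delta]^q$. Define
\[
H(x)=\max_{y,t}\Big\{x^\top y-\frac\nu2\|y\|^2-\frac q2t^2\Big\},
\]
where the maximum is over the cone
\[
-t\le y_i\le at\ \ (i=1,\ldots,q),\qquad w^\top y\ge0 .
\]
Eliminating $t$ shows that $H$ is the conjugate of a closed $\nu$-strongly convex function of $y$. Such a conjugate is convex and differentiable, its gradient is $1/\nu$-Lipschitz, and this gradient is the maximizer $y$~\cite[Props.~11.3 and~12.60]{RW}. Smoothing of this type is a standard tool for lower bounds~\cite{Guzman}. Since $H\ge0=H(0)$, the function
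\[
J(\theta)=H(\theta-\theta^*)+\frac\mu2\|\theta-\theta^*\|^2
\]
is strongly convex and satisfies Assumption~\ref{A:obj} with $\kappa_0=1+1/(\mu\nu)$.

Fix $\theta$. Write $x=\theta-\theta^*$, $D=\|\theta\|_\infty$ and $M=D+1\ge\|x\|_\infty$. Let $(y,t)$ be the maximizer at $x$, so that $g:=\nabla J(\theta)=y+\mu x$. The constraints are linear, so there are multipliers $\lambda,u_i^+,u_i^-\ge0$ such that, with $z=x+\lambda w$,
\[
z_i-\nu y_i=u_i^+-u_i^-,\qquad qt=\sum_i(au_i^++u_i^-).
\]
Moreover $\lambda w^\top y=0$, $u_i^+>0$ only if $y_i=at$, and $u_i^->0$ only if $y_i=-t$. We use three consequences:
\begin{gather}
z_i>\nu t\Rightarrow y_i=at,\qquad z_i<-\nu t\Rightarrow y_i=-t,\label{E:k1}\\
a\|z\|_1/(2q)\le t\le M,\label{E:k2}\\
\lambda\le M.\label{E:k3}
\end{gather}
The first holds because $|y_i|\le t$. The lower bound in \eqref{E:k2} follows from $qt\ge a\sum_i|z_i-\nu y_i|\ge a\|z\|_1-a\nu qt$. Optimality along the ray through $(y,t)$ gives $\nu\|y\|^2+qt^2=x^\top y\le qMt$, which is the upper bound. If $\lambda>M$, then all $z_i>0$, so $t>0$ and all $y_i>0$. This contradicts $\lambda w^\top y=0$ and proves \eqref{E:k3}.

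\emph{Step 3: a rule that ignores the objective.}
Let $I=\{i:\theta_i\le-D/4\}$. The \emph{blind rule} is as follows. If $D>D_0$ and $|I|<f_0q$, it answers $-\sgn(\theta_j)e_j$, where $j$ is the first index with $|\theta_j|=D$. Otherwise it answers $-e_i$ with $i$ uniformly random.

Call $\theta$ \emph{exposing} for $(\theta^*,w)$ if this answer is faithful with probability less than $1-p$. We claim that, for each fixed $\theta$,
\begin{equation}\label{E:expose}
\PP(\theta\text{ is exposing})\le(2/\nu)e^{-\delta^2q/2}.
\end{equation}
There are three cases. In the first two, $D>D_0$, so $|\theta_i^*|\le D/32$ and $\nu t\le D/16$.

\emph{Case 1: $D>D_0$ and $|I|<f_0q$.} Suppose $\lambda\ge3D/8$. Then $z_i>3D/32>\nu t$ for $i\notin I$. By \eqref{E:k1} and \eqref{E:k2}, $t>0$ and
\[
w^\top y\ge t\big(a(q-|I|)-(1+\delta)|I|\big)>0,
\]
contradicting $\lambda w^\top y=0$. Hence $\lambda<3D/8$. If $\theta_j=-D$, then $z_j\le-13D/32$ and $y_j=-t$. If $\theta_j=D$, then $z_j\ge D-1$ and $y_j=at$. In both cases
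\[
\sgn(\theta_j)g_j\ge at+\mu(D-1)\ge a(t+\mu M)\ge\rho\|g\|_\infty ,
\]
so the answer is faithful.

In the other two cases the answer is uniform, and it suffices to prove
\begin{equation}\label{E:goal}
t\ge\sigma M,\qquad\#\{i:y_i\ge a't\}\ge(1-p)q .
\end{equation}
Indeed, with $\chi=(a'-\rho)/2$ we then have $\mu\|x\|_\infty\le\chi t$. Each counted index therefore satisfies $g_i\ge(\rho+\chi)t\ge\rho(1+\chi)t\ge\rho\|g\|_\infty$.

\emph{Case 2: $D>D_0$, $|I|\ge f_0q$ and $\lambda\le D/16$.} For $i\in I$ we have $z_i\le-D/8$, so $y_i=-t$. By \eqref{E:k2}, $t\ge af_0D/16\ge\sigma M$. Let $f=|I|/q$, and let $v$ be the fraction of indices with $y_i\ge a't$. Then
\[
0\le\frac{w^\top y}{qt}\le-f+(1+\delta)\big(va+(1-f-v)a'\big).
\]
Since $f\ge f_0$, inequality \eqref{E:c1} gives $v\ge1-p$.

\emph{Case 3: the answer is uniform, and $D\le D_0$ or $\lambda>D/16$.} By \eqref{E:k3}, $\lambda$ lies in the deterministic interval
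\[
\Lambda=\{\ell\in[0,M]:1+\ell\ge M/(D_0+1)\}.
\]
For fixed $\ell\in\Lambda$, the variables $x_i+\ell w_i=\theta_i-\theta_i^*+\ell w_i$ are independent. Their densities are at most
\[
\min\Big\{\frac12,\frac1{\ell\delta}\Big\}\le\frac2{\delta(1+\ell)}\le\frac{2(D_0+1)}{\delta M}.
\]
So each lies in $[-3\nu M,3\nu M]$ with probability at most $\delta/2$. By Hoeffding's inequality, more than $\delta q$ of them do so with probability at most $e^{-\delta^2q/2}$.

Take a $\nu M$-net of $\Lambda$ with at most $2/\nu$ points, and recall that $w_i\le2$. Outside an event of probability at most $(2/\nu)e^{-\delta^2q/2}$, every $\ell\in\Lambda$ has at most $\delta q$ indices with $|x_i+\ell w_i|\le\nu M$. We apply this to $\ell=\lambda$. By \eqref{E:k2}, $t\ge a\nu M/4\ge\sigma M$. By \eqref{E:k1}, all but $\delta q$ indices have $y_i\in\{-t,at\}$.

Let $f$ be the fraction of indices with $y_i=-t$. The constraint $w^\top y\ge0$ gives $f\le a(1+\delta)(1-f)$, that is, $1-f\ge1/(1+a(1+\delta))$. By \eqref{E:c2}, at least $(1-p)q$ indices have $y_i=at$. This proves \eqref{E:goal} outside the exceptional event, and hence \eqref{E:expose}.

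\emph{Step 4: the user.}
Given $(\theta^*,w)$, the user gives a faithful marker at exposing points and follows the blind rule elsewhere. This user satisfies Assumption~\ref{A:user} for every $(\theta^*,w)$.

Run the updater against the blind rule alone. The resulting parameters are independent of $(\theta^*,w)$. With the same randomness, the run against the actual user agrees with this run up to the first exposing point. A ball of radius $\sqrt q/3$ occupies at most a fraction $(\sqrt{2\pi e}/6)^q<0.7^q$ of $[-1,1]^q$. Thus each parameter of the blind run is exposing, or within $R_0/3$ of $\theta^*$, with probability at most
\[
(2/\nu)e^{-\delta^2q/2}+0.7^q\le e^{-3\omega_0q}
\]
for a suitable $\omega_0>0$ and all large $q$. A union bound over $\tau\le e^{\omega_0q}$ proves the required inequality on average over $(\theta^*,w)$, and hence for some $(\theta^*,w)$.
\end{proof}

Let $T(\varepsilon)$ be the least $\tau$ for which some updater ensures $\|\theta(\tau)-\theta^*\|\le\varepsilon R_0$ with probability at least $2/3$ whenever both assumptions hold and $\|\theta_0-\theta^*\|\le R_0$. The updater may know $\kappa,\rho,p$.

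\begin{corollary}[Three Regimes of User Interaction]\label{C:three}
Let $K=1$, fix $\kappa,\rho,p$, and let $0<\varepsilon\le1/3$. With constants depending only on $\kappa,\rho,p$, the following hold.
\begin{enumerate}
\item If $p<\rho/(1+\rho)$, then
\[
\Omega\Big(\frac{q\ln(1/\varepsilon)}{\ln(2q+1)}\Big)\le T(\varepsilon)\le O\big(q\ln(1/\varepsilon)\big).
\]
\item If $\rho/(1+\rho)<p<1/2$, $\kappa\ge\kappa_0$ and $q\ge q_0$, then
\[
e^{\Omega(q)}\le T(\varepsilon)\le e^{O(q)}\ln(1/\varepsilon).
\]
\item If $p\ge1/2$, then $T(\varepsilon)=\infty$, and no updater converges almost surely for all admissible users. This item holds for every $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{T:main}, and the lower bound in item 2 from Theorem~\ref{T:lower}. For item 1, take $J=\frac12\|\theta-\theta^*\|^2$ with $\theta^*$ uniform in $B(\theta_0,R_0)$. For each value of the updater's randomness, $\theta(\tau)$ has at most $(2q+1)^\tau$ possible values. The success probability is therefore at most $(2q+1)^\tau\varepsilon^q$.

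For item 3, take two such quadratics with minimizers $\theta_0\pm R_0e_1$. At each iteration, the user selects one of them by a fair coin and answers faithfully for it. This user satisfies Assumption~\ref{A:user} for both objectives, while the parameter sequence has the same law under both.
\end{proof}

\subsection{The Role of Regularity}

Theorem~1 of~\cite{ChatMPC} is stated for every convex objective with a unique minimizer. The following result shows that this generality is out of reach of every deterministic updater, including the one proposed there.

\begin{proposition}[Convexity Is Insufficient]\label{P:convex}
Let $q=2$ and $s(\tau)=-\sgn\nabla J(\theta(\tau))$ for all $\tau$. For every deterministic updater, there is a $C^\infty$ convex $J$ with a unique minimizer $\theta^*$ such that \eqref{E:rate} fails for all $\alpha,C>0$.
\end{proposition}

\begin{proof}
Let $\varphi(0)=\varphi'(0)=0$ and $\varphi'(v)=\sgn(v)e^{-1/|v|}$ for $v\ne0$. For $b,u\in\RR$, the function
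\[
J(\theta)=\tfrac12(\theta_1+\theta_2-b)^2+\varphi(\theta_2-u)
\]
is $C^\infty$ and convex, with unique minimizer $(b-u,u)$.

Over all marker histories, $\theta(\tau)$ has at most $9^\tau$ possible values. The numbers $b$ within $10^{-\tau}$ of $\theta_1+\theta_2$ for one of these values form a set of measure at most $2(0.9)^\tau$. By the Borel--Cantelli lemma, we can fix $b$ that lies in only finitely many of these sets.

Suppose that \eqref{E:rate} holds for some $u$. Then $|\varphi'(\theta_2(\tau)-u)|<10^{-\tau}$ for all large $\tau$. From some time on, both partial derivatives therefore have the sign of $\theta_1(\tau)+\theta_2(\tau)-b$. The whole trajectory, and hence its limit, is then determined by a finite initial string of markers. There are countably many such strings, so \eqref{E:rate} holds for at most countably many $u$.
\end{proof}

\begin{remark}
The vector case in~\cite{ChatMPC} is reduced to the scalar one by treating the components as independent. This uses $\sgn\,\partial_iJ(\theta)=\sgn(\theta_i-\theta_i^*)$, which holds for scalar and separable objectives. Under this identity, the markers are those of $\frac12\|\theta-\theta^*\|^2$. Theorems~\ref{T:main} and~\ref{T:univ} then apply with $K=q$ and $\kappa=\rho=1$, whatever the regularity of $J$, and they tolerate every error rate below $1/2$ with $C=O(q/(1-2p)^2)$ (with probability at least $0.99$ in Theorem~\ref{T:univ}). In the error-free decoupled case, componentwise rules~\cite{ChatMPC,Anikin} remain faster, since their rate does not depend on $q$.
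\end{remark}

\section{Conclusion}\label{S:concl}

For smooth convex objectives with quadratic growth, exponential convergence of chat-driven personalization survives coupled parameters, user-selected feedback, and every error rate below $1/2$. For single-parameter prompts and a sufficiently large fixed condition number, the worst-case burden on the user changes from at most linear to exponential in $q$ at the error rate $\rho/(1+\rho)$. This gives a reliability target for the user and the intent extractor together. For example, if the parameter mentioned has at least half the largest slope, the combined error rate should be kept below $1/3$.

The results are theoretical, and the numerical constants have not been optimized. We have not classified the boundary $p=\rho/(1+\rho)$ for $\rho<1$, and the exponential lower bound is proved only for $K=1$. That bound concerns the first constant-factor reduction of the error. Whether every later digit is also exponentially expensive remains open.

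\begin{thebibliography}{99}
\bibitem{ChatMPC} Y. Miyaoka, M. Inoue, and J. M. Maestre, ``Chat-driven reconfiguration of model predictive control,'' arXiv:2508.16913, 2025.
\bibitem{Kesten} H. Kesten, ``Accelerated stochastic approximation,'' \emph{Ann. Math. Statist.}, vol.~29, 1958.
\bibitem{Rprop} M. Riedmiller and H. Braun, ``A direct adaptive method for faster backpropagation learning: The RPROP algorithm,'' in \emph{Proc. IEEE ICNN}, 1993.
\bibitem{Anikin} A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov, ``Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity,'' arXiv:2609.37444, 2026.
\bibitem{Ramdas} A. Ramdas and A. Singh, ``Algorithmic connections between active learning and stochastic convex optimization,'' in \emph{Proc. ALT}, 2013; arXiv:1505.04214.
\bibitem{Safaryan} M. Safaryan and P. Richt\'arik, ``Stochastic sign descent methods: New algorithms and better theory,'' arXiv:1905.12938, 2019.
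\bibitem{Jamieson} K. G. Jamieson, R. D. Nowak, and B. Recht, ``Query complexity of derivative-free optimization,'' in \emph{Proc. NIPS}, 2012.
\bibitem{Saha} A. Saha, T. Koren, and Y. Mansour, ``Dueling convex optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{Richtarik} P. Richt\'arik and A. Mahran, ``Near-optimal smooth convex optimization with a comparison oracle,'' arXiv:2611.29533, 2026.
\bibitem{Chen} Q. Chen, K. Scheinberg, and Z. Xiong, ``First-order information from noisy comparison oracles,'' arXiv:2611.29941, 2026.
\bibitem{Xie} Z. Xie et al., ``Safe MPC alignment with human directional feedback,'' arXiv:2407.04216, 2024.
\bibitem{EZK} E. Emamjomeh-Zadeh and D. Kempe, ``A general framework for robust interactive learning,'' arXiv:1710.05422, 2017.
\bibitem{Nutini} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke, ``Coordinate descent converges faster with the Gauss--Southwell rule than random selection,'' in \emph{Proc. ICML}, 2015.
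\bibitem{Coactive} P. Shivaswamy and T. Joachims, ``Coactive learning,'' \emph{J. Artif. Intell. Res.}, vol.~53, 2015.
\bibitem{Brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{Feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol.~23, 1994.
\bibitem{vonNeumann} J. von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}. Princeton Univ. Press, 1956.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{Guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, 2015.
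\end{thebibliography}

\end{document}
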